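\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,float,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=3pt,itemsep=2pt}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\MR}{\mathfrak R}

\title{Variance-Aware Non-Stationary Bandits:\\
A Short Proof of the All-Budget Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit learner facing drift pays both for noise and for revisiting
arms it has set aside. For $A$ arms, horizon $T$, variance budget $Q$
and variation budget $B$, Zhang (2026) proved that the minimax dynamic
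regret equals
\[
 \min\{T,\;A+\sqrt{AQ}+(AQBT)^{1/3}+\sqrt{AT}\min\{B,\sqrt B\}\}
\]
up to a factor $O(\log(AT))$, and up to a constant when $Q=0$. We give
a short, self-contained proof. The upper bound uses a median filter and
one discounted update of the reciprocal sampling probabilities, analyzed
through two moments of the reward. It needs no martingale concentration,
variance estimation, stopping times, clipping, restarts or imported
regret theorem. The argument also removes the logarithm from both drift
terms. A separate example shows that the logarithmic factor cannot be
replaced by a constant for all budgets.
\end{abstract}

\section{Introduction}
A learner in a drifting environment has to forget. This has a price even
without noise, because arms once judged poor must be tried again. When
noise and drift are both small, the learner must react sharply to small
reward differences. It must also tolerate the occasional large deviation
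that a variance bound permits.

\paragraph{The all-budget rate.}
Zhang \cite[Theorem~4.1]{zhang} showed that the minimax regret lies
between $c\,\Xi$ and $C\log(AT)\,\Xi$, where
\begin{equation}
 \Xi=\min\{T,\;A+\sqrt{AQ}+(AQBT)^{1/3}+\sqrt{AT}\min\{B,\sqrt B\}\}.
 \label{eq:Xi}
\end{equation}
The upper bound there first builds empirical-variance confidence
intervals under drift and eliminates arms until a stopping time. It then
clips the rewards and periodically restarts the hybrid algorithm of Ito
\cite{ito}, whose regret theorem it imports. We reprove the result in
full as Theorem~\ref{thm:main}, without these tools.

\paragraph{Reciprocal probabilities.}
Suppose arm $a$ is drawn with probability $p_a$, and $1/p_a$ is
multiplied by some factor only when $a$ is drawn. In the expected change
of $1/p_a$, the probability $p_a$ cancels. We use the factor
$1+u+u^2/2$, where $u$ is a scaled difference of the last two rewards.
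It is always positive, so nothing has to be clipped. It is quadratic, so
only means and variances enter. The expected reciprocals then satisfy a
linear recursion, in which a discount handles the drift directly. This
analysis asks that all gaps be small, and a median filter with a fixed
schedule arranges that beforehand.

\paragraph{The logarithmic factor.}
For $Q=0$, a simple index rule gives the rate without a logarithm. For
$Q>0$, our logarithms affect only the terms $A$ and $\sqrt{AQ}$, and
they disappear when $B\ge1$. Zhang leaves open whether the factor can be
removed for all budgets. Proposition~\ref{prop:unbounded} shows that it
cannot.

\paragraph{Outline of the proof.}
Section~\ref{sec:det} treats deterministic rewards and
Section~\ref{sec:noisy} proves the noisy upper bound.
Appendix~\ref{app:lower} proves the lower bound.
Appendix~\ref{app:log} concerns the logarithm and is not needed for the
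theorem.

\paragraph{Earlier work.}
The theorem, and the plan of first reducing all gaps to a tunable width
$w$, are due to Zhang. Our update modifies log-barrier mirror descent
\cite{foster,weiluo} with the previous-observation baseline of
\cite{bllw}, and its quadratic factor comes from Catoni \cite{catoni}.
The lower bound uses classical constructions.
Section~\ref{sec:related} gives detailed attributions.

\paragraph{Scope.}
Both budgets are known to the learner, and the noisy bounds hold in
expectation. We do not revisit the separate results of \cite{zhang} on
adaptation and on high-probability regret. Apart from elementary
inequalities, we use only Pinsker's inequality and the chain rule for
relative entropy, both in the lower bound.

\section{Model and notation}
Let $A,T\ge2$. An environment is an array of laws on $[0,1]$, fixed in
advance, with means $\mu_{t,a}$ and variances $\sigma_{t,a}^2$ for
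$t\le T$ and $a\le A$. In round $t$ the learner picks $a_t$ from its
past observations and private randomness. It then sees a fresh draw
$X_t$ from the law indexed by $(t,a_t)$.

\paragraph{Regret and budgets.}
Put
\[
 \mu_t^\star=\max_a\mu_{t,a},\qquad g_{t,a}=\mu_t^\star-\mu_{t,a},\qquad
 q_t=\max_a\sigma_{t,a}^2,\qquad d_t=\|\mu_t-\mu_{t-1}\|_\infty.
\]
The regret is $R_T=\sum_tg_{t,a_t}\le T$. For $Q\in[0,T/4]$ and
$B\in[0,T-1]$, call an environment \emph{admissible} if
$\sum_{t=1}^Tq_t\le Q$ and $\sum_{t=2}^Td_t\le B$. The minimax value
$\MR=\MR(A,T;Q,B)$ is the infimum, over policies that know $A,T,Q,B$,
of the supremum of $\E R_T$ over admissible environments.

\paragraph{Abbreviations.}
We write
\[
 \kappa=\min\{1,B\},\qquad C_B=(AQBT)^{1/3},\qquad
 D_B=\sqrt{\kappa ABT}=\sqrt{AT}\min\{B,\sqrt B\}.
\]
Any two means of the same arm differ by at most $\kappa$. The letters
$c,C$ denote positive universal constants.

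\section{The deterministic boundary}
\label{sec:det}
Let $\tau_a$ be the last round in which arm $a$ was played and $y_a$ the
reward seen then. Initially $\tau_a=0$ and $y_a=1$.

\begin{proposition}[An index rule for $Q=0$]
\label{prop:det}
Let $Q=0$ and $H=\sqrt{AT/\max\{1,B\}}$. Playing in each round $t$ a
maximizer of $U_{t,a}=y_a+\kappa(t-\tau_a)/H$ gives $R_T\le A+2D_B$.
\end{proposition}
\begin{proof}
Over the rounds in which a given arm is played, its values $y_a$ sum to
at most one plus its total reward, and its ages $t-\tau_a$ sum to at
most $T$. Hence $\sum_t(U_{t,a_t}-X_t)\le A+\kappa AT/H$.

Let $b$ be optimal in round $t$. If $b$ is unplayed or $t-\tau_b\ge H$,
then $U_{t,a_t}\ge U_{t,b}\ge\mu_t^\star$. Otherwise
$\mu_t^\star-U_{t,a_t}\le\sum_{\tau_b<s\le t}d_s$, and every $s$ in this
sum satisfies $1\le t-s+1<H$. Each $d_s$ is thus charged at most $H$
times, so $\sum_t(\mu_t^\star-U_{t,a_t})\le HB$. Add the two bounds and
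note that $\kappa AT/H=HB=D_B$.
\end{proof}

\section{Minimax bounds for all budgets}
\label{sec:noisy}
\begin{theorem}[All-budget bounds]
\label{thm:main}
For all $A,T\ge2$, $Q\in[0,T/4]$ and $B\in[0,T-1]$,
\begin{equation}
 c\,\Xi\le\MR(A,T;Q,B)\le C\log(AT)\,\Xi.
 \label{eq:main}
\end{equation}
The factor $\log(AT)$ can be omitted if $Q=0$ or $B\ge1$. Moreover, for
$A\le T$,
\begin{equation}
 \MR\le C\bigl(A\log T+\sqrt{AQ\log(eT/A)}+C_B+D_B\bigr).
 \label{eq:sharper}
\end{equation}
The upper bounds are achieved by explicit policies whose only inputs are
$A,T,Q,B$.
\end{theorem}

Inequality \eqref{eq:main} and the case $Q=0$ form Zhang's theorem. The
two special cases listed in \cite{zhang} follow at once. For $B=0$ we
have $\Xi=\min\{T,A+\sqrt{AQ}\}$. For $B\ge1$, $\Xi$ has the order of
$\min\{T,C_B+\sqrt{ABT}\}$, because $\min\{T,A\}$ and $\sqrt{AQ}$ are
at most $\sqrt{ABT}$.

\subsection{Filtering by medians}
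Fix $w>0$ with $w\ge16\kappa$. The filter runs one stage for each
$r=1,\frac12,\frac14,\ldots$ that exceeds $w$, stopping early only if
the horizon ends. Stage $r$ lasts
\[
 n_r=\lceil768Q/r^2+4A\log T\rceil
\]
rounds, each of which plays an independent, uniformly random surviving
arm. It then computes for each survivor a median of its rewards in this
stage (zero if there are none). Arms whose median is more than $r/4$
below the largest are deleted. For $w\ge1$ there are no stages.

\begin{lemma}[Median filter]
\label{lem:filter}
With probability at least $1-1/T$, the filter has regret at most
$C(Q/w+A\log T)$ and, if it finishes, the following hold. Every arm
that is optimal in some round survives, and every survivor has
$g_{t,a}\le w$ for all $t$.
\end{lemma}
\begin{proof}
Condition on the history before a complete stage $r$, and fix one of
its $k\le A$ arms. Let $Z_t=0$ if this arm is not played in round $t$.
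If it is played, let $Z_t=1$ when $X_t$ is more than $r/16$ from its
mean, and $Z_t=-1$ otherwise. By Chebyshev's inequality, the first
alternative has conditional probability $\theta_t\le256q_t/r^2$. The
$Z_t$ are independent, so
\[
 \Prb\Bigl(\sum_tZ_t\ge0\Bigr)\le\prod_t\E\,2^{Z_t}
 =\prod_t\Bigl(1-\frac{1-3\theta_t}{2k}\Bigr)
 \le\exp\Bigl(-\frac{n_r-768Q/r^2}{2k}\Bigr)\le T^{-2}.
\]
There are at most $T/A$ complete stages. Hence all these sums are
negative with probability at least $1-1/T$.

On that event, each median in stage $r$ is within
$r/16+\kappa\le r/8$ of its arm's mean in \emph{every} round. By
induction, an arm that is ever optimal is never deleted, and the
survivors of stage $r$ have gaps at most $r/4+2r/8=r/2$ in every round.
The final gaps are therefore at most $w$, and stage $r$ costs at most
$rn_r$. Summing geometric series gives
$\sum_{r>w}rn_r\le C(Q/w+A\log T)$.
\end{proof}

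\subsection{A discounted learner for small gaps}
Let $\phi(u)=1+u+u^2/2$. Then $\phi\ge1/2$ and
$\phi(u)\phi(-u)=1+u^4/4\ge1$, so for every real $u$,
\begin{equation}
 \log\phi(u)\ge-\log\phi(-u)\ge u-u^2/2.
 \label{eq:phi}
\end{equation}
In this subsection there are $K\le A$ arms, and the rounds are numbered
$0,\ldots,n$ with $n<T$.

\begin{algorithm}[H]
\caption{Discounted reciprocal update, with real parameters $w,H>0$}
\label{alg:learner}
\begin{enumerate}
\item Set $\eta=1/(10w)$ and $x_{1,a}=K$ for all $a$. In round $0$, play any arm.
\item In round $t\ge1$, draw $a_t$ with probabilities $p_{t,a}=1/x_{t,a}$,
and put $u_t=\eta(X_{t-1}-X_t)$.
\item Define $x_{t+1}$ by
\begin{equation}
 (1+1/H)\,x_{t+1,a}+\lambda_t=x_{t,a}\,\phi(u_t)^{\ind\{a=a_t\}},
 \label{eq:update}
\end{equation}
where $\lambda_t$ makes the numbers $1/x_{t+1,a}$ positive with sum one.
\end{enumerate}
\end{algorithm}

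As $\lambda_t$ increases from $-\infty$ to the smallest right-hand side
of \eqref{eq:update}, the sum $\sum_a1/x_{t+1,a}$ increases from $0$ to
$\infty$. So $\lambda_t$ is well defined. Some $x_{t+1,a}$ is at most
$K$, whence $\lambda_t\ge-(1+1/H)K$. By induction all the variables are
bounded, and the expectations below exist.

\begin{lemma}[Regret with small gaps]
\label{lem:learner}
Suppose $\sum_tq_t\le Q$, $\sum_td_t\le B$, and all $g_{t,a}$ and $d_t$
are at most $w$. Then the expected regret $R$ of
Algorithm~\ref{alg:learner} satisfies
\[
 R\le\frac Qw+(1+8H)B+22w\Gamma,\qquad
 \Gamma=A\Bigl(1+\frac TH+\log\Bigl(1+\frac HA\Bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
We bound $\sum_t\E\lambda_t$ from both sides. For $t\ge1$ put
$e_t=X_{t-1}-\mu_t^\star$ and $v_t=\E e_t^2+q_t$. Given the past and
$a_t=a$, the variable $u_t$ has mean $\eta(e_t+g_{t,a})$ and variance at
most $\eta^2q_t$. Since $\eta g_{t,a}\le1/10$,
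\begin{equation}
 \E[u_t^2/2\mid\text{past},\,a_t=a]\le\eta^2(e_t^2+q_t)+\eta g_{t,a}/10.
 \label{eq:moment}
\end{equation}

\emph{From below.}
Divide \eqref{eq:update} by $x_{t+1,a}$. The left side becomes
$1+1/H+\lambda_tp_{t+1,a}$, whose logarithm is at most
$1/H+\lambda_tp_{t+1,a}$. Summing the logarithms over $a$ gives
\[
 \log\phi(u_t)\le\lambda_t+\frac KH+\sum_a\log\frac{x_{t+1,a}}{x_{t,a}}.
\]
Sum over $t$, take expectations, and apply \eqref{eq:phi} and
\eqref{eq:moment}:
\begin{equation}
 \sum_{t=1}^n\bigl(0.9\,\eta\,\E g_{t,a_t}+\eta\E e_t-\eta^2v_t\bigr)
 \le\sum_{t=1}^n\E\lambda_t+\frac{KT}H+\sum_a\E\log\frac{x_{n+1,a}}K.
 \label{eq:below}
\end{equation}

\emph{From above.}
Take expectations in \eqref{eq:update}. Since $x_{t,a}p_{t,a}=1$,
inequality \eqref{eq:moment} gives, for every arm,
\begin{equation}
 (1+1/H)\,\E x_{t+1,a}+\E\lambda_t
 \le\E x_{t,a}+2\eta g_{t,a}+\eta\E e_t+\eta^2v_t.
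 \label{eq:linear}
\end{equation}
Let $M_t=\max_a(\E x_{t+1,a}-2\eta Hg_{t,a})$. Some arm has zero gap in
each round, so $M_0=K$ and $M_t\ge0$. Subtract $2\eta(H+1)g_{t,a}$ from
both sides of \eqref{eq:linear}, use $g_{t,a}\ge g_{t-1,a}-2d_t$ on the
right, and maximize over $a$:
\[
 (1+1/H)M_t+\E\lambda_t\le M_{t-1}+4\eta Hd_t+\eta\E e_t+\eta^2v_t.
\]
Dropping $M_t/H$ and telescoping, we obtain
\begin{equation}
 \sum_{t=1}^n\E\lambda_t\le K-M_n+4\eta HB
 +\sum_{t=1}^n\bigl(\eta\E e_t+\eta^2v_t\bigr).
 \label{eq:above}
\end{equation}

\emph{Comparison.}
We have $\E x_{n+1,a}\le M_n+2\eta Hw\le M_n+H$. By Jensen's inequality,
the last sum in \eqref{eq:below} is at most
\[
 K\log\frac{M_n+H}K
 \le K\log\Bigl[\Bigl(1+\frac{M_n}K\Bigr)\Bigl(1+\frac HK\Bigr)\Bigr]
 \le M_n+A\log\Bigl(1+\frac HA\Bigr),
\]
as $K\log(1+H/K)$ increases with $K$. Insert this and \eqref{eq:above}
into \eqref{eq:below}. The terms $M_n$ and $\eta\E e_t$ cancel. Round $0$
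costs at most $w$, so division by $\eta$ leaves
\begin{equation}
 0.9\,(R-w)\le2\eta\sum_{t=1}^nv_t+4HB+10w\Gamma.
 \label{eq:self}
\end{equation}
Finally, given $a_{t-1}$, the variable $e_t$ has variance at most
$q_{t-1}$ and mean at most $g_{t-1,a_{t-1}}+d_t\le2w$ in absolute value.
Thus $\E e_t^2\le q_{t-1}+2w(\E g_{t-1,a_{t-1}}+d_t)$, and
\[
 2\eta\sum_{t=1}^nv_t\le0.4\,(Q/w+R+B).
\]
Substitute this into \eqref{eq:self} and solve for $R$, using
$\Gamma\ge1$.
\end{proof}

\subsection{Choosing the parameters}
\begin{proof}[Upper bounds in Theorem~\ref{thm:main}]
If $A>T$ then $\Xi=T$, and Proposition~\ref{prop:det} covers $Q=0$.
Otherwise let $L=\log(eT/A)\ge1$ and
\[
 \rho=\sqrt{AQL}+C_B+D_B,\qquad w=16\kappa+\frac Q\rho,\qquad
 H=\frac{wAT}\rho.
\]
Run the filter, and then run Algorithm~\ref{alg:learner} on the
survivors for any remaining rounds. The filter ends at a deterministic
time, and its failure adds at most $1$ to the expected regret. After a
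successful filter, gaps within the surviving set are the true gaps, and
$d_t\le\kappa\le w$. So Lemma~\ref{lem:learner} applies conditionally on
the filter's history.

Clearly $Q/w\le\rho$, $wAT/H=\rho$ and $B\le D_B\le\rho$. Since
$\kappa AL\le2\kappa\sqrt{AT}\le2D_B$, we also have
\[
 HB=\frac{16D_B^2}\rho+\frac{C_B^3}{\rho^2}\le17\rho,\qquad
 wAL=16\kappa AL+\frac{AQL}\rho\le33\rho.
\]
The last inequality gives $H\le33T$, hence $1+\log(1+H/A)\le5L$ and
$w\Gamma\le C\rho$. The two lemmas now yield
$\E R_T\le C(A\log T+\rho)$. This is \eqref{eq:sharper}, and together
with $R_T\le T$ it gives the upper bound in \eqref{eq:main}.

If $B\ge1$, the filter has no stages, so $\E R_T\le C\rho$. From
$L^3\le27T/A$ and $Q\le T$ we get
$\sqrt{AQL}\le\sqrt3\,(AQT)^{1/3}\le\sqrt3\,C_B$. No logarithm remains.
\end{proof}

\section{Related work}
\label{sec:related}
The only earlier proof of \eqref{eq:main} that we know is Zhang's.
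Table~\ref{tab:compare} compares the two arguments.

\begin{table}[H]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Zhang \cite{zhang} & Here\\
\midrule
Reducing gaps & Freedman's inequality with peeling, empirical-variance
radii, a stopping time & Medians on a fixed schedule\\
\addlinespace
Learning & Ito's theorem, clipping and its bias, restarts &
Direct analysis of \eqref{eq:update}\\
\addlinespace
Tuning & Several budget regimes, a rounded and capped period &
One formula for all $Q>0$\\
\addlinespace
$Q=0$ & A filter, then periodic probing & One index\\
\addlinespace
Noiseless lower bound & Convexity of detection delays & Counting visited cells\\
\addlinespace
Noisy lower bound & Change of measure in blocks & The same method\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Variance and variation budgets.}
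Variation budgets for bandits were introduced by Besbes, Gur and Zeevi
\cite{besbes}. Wei, Hong and Lu \cite{whl} added a variance budget and
identified a cost that persists without noise. Zhang settled small $B$
by balancing $Q/w$ against a cost $wA$ per period.
Lemma~\ref{lem:learner} reaches the same balance by other means.

\paragraph{Log-barrier methods and discounting.}
With $H=\infty$ and $\phi(u)$ replaced by $1+u$, the update
\eqref{eq:update} is the mirror-descent step of Bubeck, Li, Luo and Wei
\cite[Algorithm~1]{bllw}, without their sampling bias. Their bound
concerns a fixed comparator and a learning rate below a constant,
whereas our $\eta$ can be large. Second-order corrections, and the
absorption of a quadratic term into the regret, appear in
\cite{weiluo}. The functions $\log\phi(u)$ and $-\log\phi(-u)$ are the
envelopes of Catoni's influence function \cite{catoni}. Discounting is
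a standard response to drift \cite{gm}. For its conversion into dynamic
regret under full information, see \cite{ahn,jc,xie}.

\paragraph{Elimination and recency bonuses.}
Elimination at geometrically decreasing scales follows
\cite{evendar,ao}. Medians are used for robustness in bandits in
\cite{bcl,abm}. Bonuses that grow with the time since an action was last
tried appear in \cite{sutton,su}.

\paragraph{Hard instances.}
The noisy block in Appendix~\ref{app:lower} and its analysis are those
of Auer et al.\ \cite{acfs}, rescaled, and repeated as in
\cite{besbes,zhang}. The noiseless block hides an improvement in a
window that the learner does not inspect, an idea used in \cite{gm,whl}
and \cite[Theorem~31.2]{ls}.

\section{Conclusion}
The noisy upper bound follows from a median filter and a linear
recursion for expected reciprocal probabilities. The resulting bound is
optimal up to constants in both drift terms. Some unbounded loss
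relative to $\Xi$ is unavoidable, and we do not determine its exact
order.

\appendix
\section{Oblivious lower bounds}
\label{app:lower}
Each environment below is drawn at random before play begins. A lower
bound on the average regret of every policy is then a lower bound on
$\MR$, provided every possible draw is admissible.

\subsection{Two hard blocks}
Fix a block length $h\ge A$ and a scale $s>0$.

In a \emph{pulse block} ($s\le1/2$), the baseline pays $s$ on arm $1$
and $0$ on the others. Mark $\lfloor\sqrt{h/A}\rfloor$ disjoint windows
of $\lfloor\sqrt{Ah}\rfloor$ consecutive rounds. A \emph{cell} is a
window together with an arm $a\ne1$. With probability $1/2$ the baseline
is left unchanged. Otherwise the rewards in one uniformly chosen cell
are raised to $2s$.

In a \emph{noisy block} ($s\le1$), rewards lie in $\{0,s\}$. One
uniformly chosen arm pays $s$ with probability $1/2+\epsilon$, where
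$\epsilon=\frac18\sqrt{A/h}$. The others do so with probability $1/2$.

\begin{lemma}[Regret in one block]
\label{lem:block}
In either block, every policy has average regret at least
$s\sqrt{Ah}/32$.
\end{lemma}
\begin{proof}
In the pulse block, the number of cells and the window length are both
at least $N=\sqrt{Ah}/4$. Fix the policy's private randomness, and let
$f$ be the fraction of cells it visits on the baseline. Its regret
there is at least $sfN$. Raising an unvisited cell leaves its play
unchanged and costs at least $sN$. The average regret is thus at least
$\frac12sfN+\frac12(1-f)sN=s\sqrt{Ah}/8$.

In the noisy block, let $P_j$ be the law of the play when arm $j$ is
favored, and $P_0$ the law when none is. Let $N_j$ count the pulls of
arm $j$. The chain rule gives
$\mathrm{KL}(P_0,P_j)=-\frac12\log(1-4\epsilon^2)\,\E_0N_j
\le4\epsilon^2\,\E_0N_j$. By Pinsker's inequality,
$\E_jN_j\le\E_0N_j+h\epsilon\sqrt{2\E_0N_j}$. Since $\sum_j\E_0N_j=h$,
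concavity bounds the average of $\E_jN_j$ over $j$ by
$h/A+h\epsilon\sqrt{2h/A}\le3h/4$. The average regret is thus at least
$s\epsilon h/4=s\sqrt{Ah}/32$.
\end{proof}

\subsection{Meeting the budgets}
\begin{proof}[Lower bound in Theorem~\ref{thm:main}]
It suffices to show $\MR\ge c\min\{T,z\}$ for each
$z\in\{A,D_B,\sqrt{AQ},C_B\}$.

Let one uniformly chosen arm always pay $1$ and the others $0$. With its
randomness fixed and all feedback zero, a policy tries at most half of
the arms in the first $\min\{T,\lfloor A/2\rfloor\}$ rounds. It therefore
misses the good arm in all of them with probability at least $1/2$. This
settles $z=A$, and the whole claim when $A>T$.

Now let $A\le T$. For an integer $1\le m\le T/A$, concatenate $m$
independent blocks of one type and of length
$h=\lfloor T/m\rfloor\ge\max\{A,T/(2m)\}$. Leftover rounds repeat the
last reward laws. Within a block, the earlier history acts as
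independent private randomness. So Lemma~\ref{lem:block} gives average
regret at least
\begin{equation}
 s\sqrt{AmT}/46.
 \label{eq:blocks}
\end{equation}

For $z=D_B$ with $B>0$, take pulse blocks with $s=\kappa/8$ and
$m=\min\{\lceil B\rceil,\lfloor T/A\rfloor\}$. There is no noise, and
the variation is at most $4sm\le\kappa\lceil B\rceil/2\le B$. Then
\eqref{eq:blocks} is at least $c\min\{T,D_B\}$.

For the last two terms, with $Q>0$, take noisy blocks with
$s=2\sqrt{Q/T}$. Every variance is at most $Q/T$, the variation is at
most $(m-1)s\epsilon\le(m-1)\sqrt{AQm}/T$, and \eqref{eq:blocks} equals
$\sqrt{AQm}/23$. The choice $m=1$ settles $z=\sqrt{AQ}$. Put
$m_\star=(B^2T^2/(AQ))^{1/3}$, so that $C_B=\sqrt{AQm_\star}$ and
$m_\star C_B=BT$. If $m_\star\le T/A$, then
$m=\max\{1,\lfloor m_\star\rfloor\}\ge m_\star/2$ respects the budget
$B$ and gives $\MR\ge c\,C_B$. If $m_\star>T/A$, then $C_B<AB$. In that
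case $\min\{T,C_B\}\le\min\{T,AB\}\le D_B$, and the pulse bound suffices.
\end{proof}

\section{An unbounded factor is necessary}
\label{app:log}
For $A=2$, $Q=1$ and $B=0$, we have $\Xi\le2+\sqrt2$ at every horizon.

\begin{proposition}[No constant-factor version]
\label{prop:unbounded}
$\MR(2,T;1,0)\to\infty$ as $T\to\infty$.
\end{proposition}
\begin{proof}
Arm $1$ always pays $1/4$. In the first environment, arm $2$ always pays
$0$. In the second, it pays $0$ with probability $\theta_t=1/(2t^2)$ and
$1/(2-2\theta_t)$ otherwise. Its mean is then $1/2$ and its variance is
at most $1/(4t^2)$, so both environments are admissible.

Fix an integer $N\ge1$. Put $k=8N$, $s_0=1$ and
$s_{j+1}=s_j+16(k+1)N(2s_j^2)^k$, and let $T\ge s_{k+1}$. Suppose a
policy has expected regret at most $N$ in the first environment. By
Markov's inequality, it pulls arm $2$ at most $k$ times there with
probability at least $1/2$. By pigeonhole, there is a $j\in\{0,\ldots,k\}$
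such that, with probability at least $1/(2k+2)$, it makes at most $k$
such pulls and none in $(s_j,s_{j+1}]$.

For each value of the private randomness in this event, the second
environment produces the same play through round $s_{j+1}$ with
probability at least $(2s_j^2)^{-k}$. The expected regret in the second
environment is therefore at least
\[
 \frac{(2s_j^2)^{-k}}{2k+2}\cdot\frac{s_{j+1}-s_j}4=2N.
\]
Hence $\MR(2,T;1,0)\ge N$ for all $T\ge s_{k+1}$.
\end{proof}

\end{document}
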